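# Nearly Parametric Rates for Noisy Functional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian functional optimization (BFO) was introduced to free black-box optimization from a hand-picked set of features. This paper determines how far that is possible when evaluations are noisy. The objective is any analytic functional, which covers the RBF and polynomial functional kernels of BFO. Suppose that $D(\varepsilon)$ features are needed to represent the candidate functions to accuracy $\varepsilon$. A method that evaluates only candidates needs at least of order $D(\varepsilon)/\varepsilon^2$ evaluations. We show that the rate changes as soon as queries may leave the candidate class by an arbitrarily small fixed margin. For kernel expansions with free centres, the optimal exponent becomes that of $D(\varepsilon)+\varepsilon^{-2}$. For a convex class in a Hilbert space, global optimization with $\varepsilon^{-2-o(1)}$ evaluations is possible if and only if its metric entropy is at most $\varepsilon^{-1-o(1)}$. The upper bounds come from one algorithm, which learns every analytic functional with the best exponent that a non-adaptive design can achieve for linear ones. We apply the results to i) kernel expansions, ii) monotone activation functions, and iii) policy search in an arbitrary Markov decision process.

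## Introduction

Bayesian optimization (BayesOpt) looks for the maximizer of an expensive objective using noisy evaluations. Its guarantees are usually expressed through the maximum information gain $\gamma_T$ of the search domain (Srinivas et al. 2012; Vakili et al. 2021). In control and design problems the unknown is itself a function, and the usual remedy is to fix features and optimize their weights. Vien, Zimmermann, and Toussaint (2018) proposed BFO to avoid this choice. BFO searches a ball of a reproducing kernel Hilbert space (RKHS) and represents its solutions by kernel expansions with movable centres. On that ball, however, $\gamma_T$ grows linearly. The regret bound of BFO therefore leaves open how many evaluations are needed, and whether the cost of the features can be avoided.

In this work we answer these questions for analytic objectives, without assuming concavity or a finite effective dimension. The main idea is to separate the functions that we evaluate from those that we may return. Candidates are regular, so their fine details have small amplitude and are hidden by noise. A rough perturbation of small norm excites those details much more strongly. Analyticity lets us carry what is learned from such perturbations back to the candidates.

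We make three contributions. **First**, we give an algorithm for every compact class in every normed space. Its cost is governed by a linear design quantity, the *probing width*. In a Hilbert space, no non-adaptive method learns even linear objectives with a better exponent. **Second**, we characterize the convex classes on which sequential optimization attains the parametric exponent 2. **Third**, we find the exact minimax exponents for kernel expansions and for Besov bodies. Whenever these exponents are finite and the number of features grows polynomially, methods confined to the class are polynomially slower.

Later work on BFO uses Bernstein polynomials (Vellanki et al. 2019), random subspaces under a finite effective dimension (Shilton et al. 2020), or direct optimization of the centres (Sartor et al. 2026). Lower bounds for kernel bandits (Scarlett, Bogunovic, and Cevher 2017; Ma and Scarlett 2026) take the query set and the candidate set to be equal. The closest work to ours is on transductive linear bandits, where the two sets differ (Fiez et al. 2019). There, Katz-Samuels et al. (2020) choose designs by a Gaussian width, and Camilleri, Katz-Samuels, and Jamieson (2021) treat kernel feature spaces. Our probing width is a quantity of that type. What is new is that the *linear* width controls all analytic objectives. Algebraic rates for analytic maps of infinitely many variables are known from approximation theory (Cohen, DeVore, and Schwab 2011) and from regression with inputs drawn from the class (Reinhardt, Wang, and Zech 2024). We also borrow identification by Gaussian inputs from Wiener (1958), and extrapolation in the level of added noise from Cook and Stefanski (1994).

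## Background

We recall the setting of BFO and then the Gaussian tools used below.

### Bayesian Functional Optimization

BFO places a Gaussian process on a ball of an RKHS $\mathcal H_k$, typically with the functional kernel $K(h,h')=\exp(-\|h-h'\|^2/2\ell^2)$. Its cumulative regret bound is of order $\sqrt{T\gamma_T}$ times a confidence factor. If $\mathcal H_k$ is infinite-dimensional, then $T$ orthogonal functions of norm $r$ have Gram matrix at least $(1-e^{-r^2/\ell^2})I$. Hence $\gamma_T\ge cT$. A rate requires some regularity of the solution, which we express through a compact class of candidates.

### Gaussian Widths

Throughout, $g$ is a standard Gaussian vector. A finite set $U$ in a Euclidean space has width $w(U)=\mathbb E Z$, where $Z=\max_{u\in U}|\langle g,u\rangle|$. For infinite sets we take the supremum over finite subsets. Width is subadditive over sums of sets, unchanged by convex hulls, and not increased by orthogonal projections. With $r=\max_U|u|$,

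$$r\le\sqrt{\pi/2}\,w(U),\qquad \operatorname{Var}Z\le r^2,\qquad \mathbb Ee^{\lambda Z}\le e^{\lambda w(U)+\lambda^2r^2/2}.\tag{1}$$

Also $w(U)\le r\sqrt{2\log(2|U|)}$, and $w(U)\le r\sqrt m$ in dimension $m$. For a linear map $A$ into a normed space and $p\ge1$,

$$(\mathbb E\|Ag\|^p)^{1/p}\le C_*\sqrt p\;\mathbb E\|Ag\|,\tag{2}$$

where $C_*$ is universal. These facts, the contraction principle and Dudley's bound are in Ledoux and Talagrand (1991). Fano's and Pinsker's inequalities are in Tsybakov (2009).

We use one deeper result (Pisier 1989, Theorem 9.1; see also Li and Linde 1999). Let $\mathcal K$ be a compact, convex, symmetric subset of a Hilbert space. Let $e_k$ be the least radius at which $2^{k-1}$ balls cover it. For every $m$ there is a subspace $V$ of dimension less than $m$ with

$$w(P_{V^\perp}\mathcal K)\le C\sum_{k\ge cm}e_k\,k^{-1/2}(1+\log k),\tag{3}$$

where $c,C>0$ are universal.

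## Functional Optimization: A Probing Approach

### Problem Statement

Let $\mathcal E$ be a real normed space of functions, such as $\mathcal H_k$, $L^2$, or the continuous functions with the supremum norm. Let $\mathcal B$ be its open unit ball. The candidate class $\mathcal X\subset\mathcal B$ is compact and has at least two points. Fix $0<\rho\le1$ and $\sigma>0$.

**Assumption 1** *The objective $f:\mathcal B\to\mathbb R$ has Fréchet derivatives of all orders. As multilinear forms, they satisfy $\|D^pf(h)\|\le p!\,\rho^{-p}$ for all $p\ge0$ and $h\in\mathcal B$.*

By Cauchy's estimate and polarization, this holds for some $\rho$, after scaling $f$, whenever $f$ has a bounded holomorphic extension to a uniform complex neighbourhood of $\mathcal B$. Continuous polynomials qualify. So does every member of the RKHS of $K$, since $|f(h+iy)|\le\|f\|_Ke^{\|y\|^2/\ell^2}$.

At round $t$, a possibly randomized method selects $h_t\in\mathcal B$ and observes $f(h_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. It finally returns $\hat h\in\mathcal X$. Let $T(\varepsilon)$ be the least budget for which some method guarantees

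$$\mathbb E\big[\max_{\mathcal X}f-f(\hat h)\big]\le\varepsilon$$

for all $f$ satisfying Assumption 1. If the maximizer over the ball lies in $\mathcal X$, this is the regret against the global optimum.

The *exponent* of a quantity $F(\varepsilon)$ is $\limsup_{\varepsilon\to0}\log\max\{1,F(\varepsilon)\}/\log(1/\varepsilon)$. We use the following exponents.

| Exponent | Quantity |
|---|---|
| $\tau$ | $T(\varepsilon)$ |
| $\tau_{\rm in}$ | the same budget when all queries must lie in $\mathcal X$ |
| $\tau_{\rm batch}$ | the least non-adaptive budget giving a surrogate with $\mathbb E\sup_{\mathcal X}\lvert\hat f-f\rvert\le\varepsilon$ |
| $\phi$ | $D(\varepsilon)$, the least dimension of a subspace within $\varepsilon$ of every candidate |
| $a$ | the entropy $\log N(\mathcal X,\varepsilon)$, where $N$ is the covering number |

Maximizing the surrogate shows that $\tau\le\tau_{\rm batch}$.

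### Naive Approach

The natural approach is to run an acquisition rule over $\mathcal X$. Whatever the rule, it pays for every feature.

**Proposition 1** *Let $\mathcal E$ be a Hilbert space and $D(\varepsilon)\ge32$. A method with worst-case expected regret below $\varepsilon/4$ needs more than $\sigma^2D(\varepsilon)/4$ evaluations. If its queries lie in $\mathcal X$, it needs more than $\sigma^2D(\varepsilon)/(8\varepsilon^2)$. In particular, $\tau_{\rm in}\ge2+\phi$.*

The proof uses a regularized D-optimal design, as does the lower bound of Ma and Scarlett (2026). We include it as the baseline for what follows.

### Probing and Extrapolation

**Probing width.** A dictionary is a linear map $A:\mathbb R^m\to\mathcal E$, and $Ag$ is the corresponding random probe. Define

$$\Gamma(\varepsilon)=\inf\Big\{w(U):\ \mathbb E\|Ag\|\le1,\ \ U\subset\mathbb R^m\text{ finite},\ \ \sup_{x\in\mathcal X}\operatorname{dist}(x,AU)\le\varepsilon\Big\},$$

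where the infimum is over $m$, $A$ and $U$. Let $\beta$ be the exponent of $\Gamma$.

**Lemma 1** *Let $\mathcal E$ be a Hilbert space. Suppose every candidate is within $\varepsilon$ of $\mathcal Y_1+\dots+\mathcal Y_J$, where $\mathcal Y_j$ is bounded and lies in a subspace of dimension $m_j$. Then $\Gamma(2\varepsilon)\le J\sum_j\sqrt{m_j}\,w(\mathcal Y_j)$.*

*Proof.* Concatenate orthonormal bases of the subspaces, dividing the $j$th by $J\sqrt{m_j}$. Then $\mathbb E\|Ag\|\le1$. Take for $U$ a fine finite net of $\prod_jJ\sqrt{m_j}\,\mathcal Y_j$. ∎

**Reweighting.** Put $W(u,g)=\exp(\langle g,u\rangle-|u|^2/2)$, so that $\mathbb E[F(g)W(u,g)]=\mathbb EF(g+u)$. Probes around one base function therefore estimate a smoothed objective at many nearby functions.

**Lemma 2** *Let $(g_l,Y_l)_{l\le m}$ be i.i.d. pairs with $g_l$ standard Gaussian. For finite $U$ and $0<\delta\le1/2$,*

$$\mathbb E\max_{u\in U}\Big|\frac1m\sum_lY_lW(u,g_l)-\mathbb E[Y_1W(u,g_1)]\Big|\le30\,\|Y_1\|_{2/\delta}\;e^{3w(U)^2/\delta}\,m^{\delta-1/2}.$$

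**Removing the smoothing.** We probe at several amplitudes and extrapolate to amplitude zero.

**Lemma 3** *Let $P\ge2$ be even, $0<\zeta\le1/2$ and $\bar t>0$. There are $P/2+1$ nodes $t_i\in[\zeta\bar t,\bar t]$ and weights with $\sum_i|c_i|\le e^{2\zeta P}$, such that $\sum_ic_iF(t_i)=F(0)$ for every even polynomial $F$ of degree at most $P$.*

*Proof.* Interpolate in $t^2$ at the extremal points of the Chebyshev polynomial of degree $P/2$ for $[\zeta^2\bar t^2,\bar t^2]$. The Lagrange weights at $0$ alternate in sign. Their absolute sum is therefore the modulus of that polynomial at $0$, which is at most $\big(\frac{1+\zeta}{1-\zeta}\big)^{P/2}\le e^{2\zeta P}$. ∎

**Restoring the details.** The bound of Lemma 2 is exponential in $w(U)^2$, so we cannot apply it to the candidates themselves. We write a candidate $x$ as a coarse base function $y_x$ plus successive details, and damp the $k$th detail by $z^k$. This gives a path $y_x+Au_x(z)$ that approximates $x$ at $z=1$. For small $z$ the damped class has small width. We estimate $\psi_x(z)=f(y_x+Au_x(z))$ there and extrapolate to $z=1$.

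The method is summarized in Algorithm 1. Its parameters are specified in the proof of Theorem 1.

> **Algorithm 1** Probe and Extrapolate
>
> 1. For each base function $y$ and amplitude $t_i$, draw fresh $g_1,\dots,g_m$.
> 2. Observe $Y_l$ at $y+t_iAg_l$. If $\|t_iAg_l\|>\rho/2$, skip the query and set $Y_l=0$.
> 3. Set $\hat\psi_x(z)=\sum_ic_i\,\frac1m\sum_lY_l\,W(u_x(z)/t_i,g_l)$, where the inner sum uses the samples of $(y_x,t_i)$.
> 4. Let $\hat f(x)$ be the value at $1$ of the polynomial interpolating $\hat\psi_x$ at nodes $z_0,\dots,z_N$.
> 5. Return a maximizer of $\hat f$ over $\mathcal X$.

### Theoretical Results

**Theorem 1** *In every normed space, Algorithm 1 gives*

$$\tau\le\tau_{\rm batch}\le2+2\beta,$$

*with all queries within any prescribed positive distance of $\mathcal X$. In a Hilbert space, $\tau_{\rm batch}=2+2\beta$ for every $\mathcal X$, and the lower bound already holds for linear objectives.*

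The upper bound does not need Gaussian noise. It holds for centred noise whose law depends only on the query and whose moments of each order are uniformly bounded.

In the next three results, $\mathcal E$ is a Hilbert space. Their lower bounds apply to all sequential methods.

**Theorem 2** *Every class satisfies*

$$\max\{2,\ \phi,\ 1+a\}\le\tau\le\max\{2,\ 2\phi\}.$$

*If $\mathcal X$ is convex, then $\tau=2$ if and only if $a\le1$.*

For the next theorem, write $h=(h_j)_{j\ge0}$ in orthonormal coordinates with $h_j\in\mathbb R^{2^j}$. For $1\le q\le\infty$ and $\kappa=s-(1/q-1/2)_+>0$, the Besov body is

$$\mathcal X_{s,q}=\{h:\|h_j\|_q\le c_0\,2^{-j(s+1/2-1/q)}\text{ for all }j\},$$

with $c_0$ small enough that it lies in $\mathcal B$. In a wavelet basis, $s$ is the smoothness divided by the input dimension.

**Theorem 3** *(i) Suppose that $\mathcal S\subseteq\mathcal X\subseteq\overline{\operatorname{conv}}\,\mathcal S$, where $\mathcal S$ has entropy exponent zero. Then $\tau=\max\{2,\phi\}$.*

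*(ii) For $\mathcal X_{s,q}$, we have $\tau=\max\{2,\ 2/s,\ 1/\kappa\}$. In contrast, $\tau_{\rm in}\ge2+1/\kappa$, and $\tau_{\rm in}\ge2+2/s$ if $q\ge2$.*

**Corollary 1** *Let $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(h_t))$. If $\tau=2$, then $\mathbb ER_T\le T^{2/3+o(1)}$ is attainable. If also $a=1$, the exponent $2/3$ is optimal.*

We sketch why nonlinearity costs nothing in Theorem 1. Let the $k$th detail have size $B^{-k}$ and probing width about $B^{\beta k}$. Then $\psi_x$ is analytic up to radius about $B$, and it is cheap to estimate up to radius about $B^{-\beta}$. Extrapolation of degree $N$ has bias about $B^{-N}$ and amplifies errors by about $B^{\beta N}$. This is the same balance as for a linear objective, and the single variable $z$ accounts for all interactions between scales. The converse in Theorem 2 rests on a dimension-free fact: $T$ adaptive noisy linear measurements reveal only $O(\sqrt T)$ nats about a bounded vector. Complete proofs are in the supplementary material.

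## Applications

We consider three settings corresponding to those that motivated BFO.

### Kernel Expansions with Free Centres

Let $\mathcal E=\mathcal H_k$ for a Hölder continuous kernel on $[0,1]^n$ with $k(x,x)=1$. Let $\mathcal X$ consist of the expansions $\sum_{i\le d}\alpha_ik(x_i,\cdot)$ with $\sum_i|\alpha_i|\le1/2$. The number of centres may be fixed, or unrestricted with $\mathcal X$ closed in norm.

Theorem 3(i) applies with $\mathcal S=\{\pm\frac12k(x,\cdot)\}$, whose entropy is $O(\log(1/\varepsilon))$. For the Matérn-$\nu$ kernel, $\phi=n/\nu$. This follows from the power function estimate $O(m^{-\nu/n})$ for $m$ grid points (Wendland 2005) and the eigenvalue order $j^{-1-2\nu/n}$. Thus

$$\tau=\max\{2,\ n/\nu\},\qquad\tau_{\rm in}\ge2+n/\nu .$$

### Choosing Activation Functions

Let $\mathcal X\subset L^2[0,1]$ consist of all nondecreasing functions with values in $[0,1/2]$. It is the closed convex hull of the steps $\frac12\mathbf 1_{[t,1]}$. Piecewise constants on $m$ cells approximate every step to within $m^{-1/2}$. Differences of steps give $m$ orthogonal vectors of that order of size. Hence $\phi=2$. It is classical that $a=1$ (Birman and Solomjak 1967).

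Under Assumption 1, a best monotone function can therefore be found with $\varepsilon^{-2-o(1)}$ evaluations. Evaluating only monotone functions requires at least of order $\varepsilon^{-4}$. The optimal cumulative regret exponent is $2/3$.

### Reinforcement Learning by Policy Search

Consider any Markov decision process with a compact metric state space, horizon $H$ and total reward in $[0,1]$. The policy draws its action in state $x$ from $\mathcal N(h(x),\varsigma^2)$. Replacing $h$ by $h+iy$ multiplies the modulus of each action density by at most $e^{\|y\|_\infty^2/2\varsigma^2}$. The expected return $J$ thus extends holomorphically, with

$$|J(h+iy)|\le e^{H\|y\|_\infty^2/2\varsigma^2}.$$

After scaling, Assumption 1 holds in the supremum norm, with no regularity of the dynamics or rewards.

Let $\mathcal X$ be the closure of the kernel expansions above, for any kernel whose Gaussian process $G$ has continuous paths. Put $\mu=\mathbb E\|G\|_\infty$, and let $(e_i)$ be an orthonormal basis of $\mathcal H_k$. Take $Ag=\mu^{-1}\sum_{i\le m}g_ie_i$, and represent $h$ by $u=\mu(\langle h,e_i\rangle)_{i\le m}$. Then $\mathbb E\|Ag\|_\infty\le1$ and $|\langle g,u\rangle|\le\mu^2\|Ag\|_\infty$. By Dini's theorem, $Au\to h$ uniformly over $\mathcal X$ as $m\to\infty$.

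Hence $\Gamma\le\mu^2$ and $\beta=0$. A globally $\varepsilon$-optimal policy in $\mathcal X$ is found from the returns of $\varepsilon^{-2-o(1)}$ episodes, without observing any state or action.

## Conclusion

For analytic objectives, the dependence of functional optimization on features is largely decided by where one may evaluate. Inside the candidate class, the number of features multiplies the cost of noise. With any fixed margin, the two costs add for kernel expansions, at the level of exponents. For convex classes, the parametric exponent is attainable exactly up to entropy $1/\varepsilon$.

Our results concern exponents and count only evaluations. The constants can be very large, and we make no claim about the cost of maximizing the surrogate. Outside the cases settled by Theorems 2 and 3, the exact sequential exponent remains open. So does the cumulative regret exponent when $0<a<1$.

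## Supplementary Material

Constants $c,C>0$ may depend on the class and on fixed parameters, but never on the accuracy or the budget.

### Proof of Lemma 2

Put $w=w(U)$, $r=\max_U|u|$, $Z_l=\max_U|\langle g_l,u\rangle|$ and $S=\max_l|Y_l|e^{Z_l}$. Symmetrize with independent signs $s_l$ and drop the factor $e^{-|u|^2/2}\le1$. The quantity to be bounded is at most

$$\frac2m\,\mathbb E\Big|\sum_ls_lY_l\Big|+\frac2m\,\mathbb E\max_U\Big|\sum_ls_lY_l\big(e^{\langle g_l,u\rangle}-1\big)\Big|.$$

The map $v\mapsto Y_l(e^v-1)$ vanishes at zero and is $S$-Lipschitz on $[-Z_l,Z_l]$. Apply the contraction principle conditionally on the sample, and then Cauchy–Schwarz. Since $\sum_ls_lg_l$ has the law of $\sqrt m\,g$, inequality (1) bounds the display by

$$2m^{-1/2}\|S\|_2(1+2w+2r)\le10\,m^{-1/2}e^w\|S\|_2.$$

By Hölder's inequality and (1),

$$\|S\|_2\le\|S\|_{1/\delta}\le m^\delta\|Y_1\|_{2/\delta}\,e^{w+r^2/\delta}.$$

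Finally, $2w+r^2/\delta\le1+3w^2/\delta$ and $10e<30$. ∎

### Proof of Theorem 1: Upper Bound

Assume $\beta<\infty$. Decreasing $\rho$ only weakens Assumption 1. We may therefore take $\rho$ smaller than both the prescribed margin and the distance from $\mathcal X$ to the unit sphere.

**Parameters.** Fix $b>\beta$ and $0<\delta<1/5$. Fix $B$ with $B^\delta\ge8e$, and put $\zeta=\delta/(4b+4)$. For a large integer $N$, put $L=N\log B$.

Let $P$ be the least even integer with $2^{-P}\le e^{-(b+1)L}$, so that $P\le2(b+1)L$ for large $N$. Let $m$ be the least integer with $m^{\delta-1/2}\le e^{-(b+1)L}$. Apply Lemma 3 with $\bar t=\rho/(8C_*\sqrt P)$, which gives $\sum_i|c_i|\le e^{\delta L}$. Put $z_j=jB^{-b}/(4N)$ for $0\le j\le N$.

Choose $k_0\ge1$, independently of $N$, such that $\Gamma(B^{-k})<B^{bk}$ for all $k\ge k_0$, and

$$2B\,2^{-k_0}\le\rho/4,\qquad 2^{1-k_0}/(\zeta\bar t)\le\delta\sqrt L.\tag{4}$$

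This is possible because $1/\bar t=O(\sqrt L)$.

**Dictionary and paths.** For $k\ge k_0$, fix $(A_k,U_k)$ admissible for $\Gamma(B^{-k})$ with $w(U_k)\le B^{bk}$. Let $A$ concatenate the maps $2^{-k}A_k$ for $k_0\le k\le N$. Then $\mathbb E\|Ag\|\le1$.

For each $x\in\mathcal X$, choose $v_k(x)$ supported on block $k$, belonging there to $2^kU_k$, with $\|Av_k(x)-x\|\le B^{-k}$. Define

$$y_x=Av_{k_0}(x),\qquad u_x(z)=\sum_{k=k_0+1}^Nz^k\big(v_k(x)-v_{k-1}(x)\big).$$

There are at most $|U_{k_0}|$ base functions, a constant. All queries are within $B^{-k_0}+\rho/2<\rho$ of $\mathcal X$. Summing geometric series and using (4),

$$\sum_{k=k_0+1}^N(B/2)^k\,\|A(v_k(x)-v_{k-1}(x))\|\le\rho/4,\tag{5}$$

$$w\big(\{u_x(z_j)/t_i:x\in\mathcal X\}\big)\le\frac1{\zeta\bar t}\sum_{k>k_0}2\,(2B^bz_j)^k\le\delta\sqrt L.\tag{6}$$

**Bias at the nodes.** Fix a base function $y$. Let $Q(v)$ be the Taylor polynomial of $f(y+v)$ of degree $P$. Assumption 1 gives $|Q(v)|\le\sum_{p\le P}(\|v\|/\rho)^p$ everywhere. It also gives $|f(y+v)-Q(v)|\le2^{-P}$ for $\|v\|\le\rho/2$.

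Put $X=\|t_iAg\|/\rho$. By (2), $\|X\|_{4P}\le1/4$. Hence $\Pr(X>1/2)\le2^{-4P}$ and $\|Q(t_iAg)\|_4\le2$. It follows that

$$\big\|f(y+t_iAg)\mathbf 1_{X\le1/2}-Q(t_iAg)\big\|_2\le3\cdot2^{-P}.$$

Let $u=u_x(z_j)$, where $y_x=y$. By (1) and (6),

$$\|W(u/t_i,g)\|_2=e^{|u|^2/2t_i^2}\le e^{\delta L}.$$

The noise is centred. By Cauchy–Schwarz, $\mathbb E[Y_1W(u/t_i,g_1)]$ is therefore within $3\cdot2^{-P}e^{\delta L}$ of

$$\mathbb E[Q(t_iAg)W(u/t_i,g)]=F(t_i),\qquad\text{where }F(t)=\mathbb EQ(Au+tAg).$$

The polynomial $F$ is even and has degree at most $P$, so $\sum_ic_iF(t_i)=Q(Au)$. By (5), this value is within $2^{-P}$ of $\psi_x(z_j)$.

**Fluctuation at the nodes.** Apply Lemma 2, with (6), to each base function and each amplitude. Adding the bias gives, for every $j$,

$$\mathbb E\sup_x|\hat\psi_x(z_j)-\psi_x(z_j)|\le Ce^{4\delta L}e^{-(b+1)L}.\tag{7}$$

**Extrapolation.** Insert $Au_x(z)$ into the Taylor series of $f$ at $y_x$ and expand by multilinearity. By (5), the resulting power series converges absolutely for complex $|z|\le B/2$, and its modulus is at most $\sum_p4^{-p}\le2$. It equals $\psi_x$ on $[0,1]$.

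Let $d_j$ be the Lagrange weights for evaluation at $1$. The interpolation remainder formula and Cauchy's estimate give

$$\Big|\psi_x(1)-\sum_jd_j\psi_x(z_j)\Big|\le2(B/2-1)^{-N-1}\le2e^{-(1-\delta)L}.$$

Since the nodes are equally spaced in $[0,B^{-b}/4]$,

$$\sum_j|d_j|\le\sum_j\frac{(4NB^b)^N}{j!\,(N-j)!}\le(8eB^b)^N\le e^{(b+\delta)L}.$$

Also $|\psi_x(1)-f(x)|=|f(Av_N(x))-f(x)|\le e^{-L}/\rho$. Combining these bounds with (7),

$$\mathbb E\sup_{\mathcal X}|\hat f-f|\le Ce^{-(1-5\delta)L}.$$

The number of evaluations is at most $CL\,e^{2(b+1)L/(1-2\delta)}$. Consecutive values of $L$ differ by a constant, so

$$\tau_{\rm batch}\le\frac{2(b+1)}{(1-2\delta)(1-5\delta)}.$$

Let $\delta\downarrow0$ and $b\downarrow\beta$. The surrogate takes finitely many values, so its maximum is attained. ∎

### Preliminaries for the Lower Bounds

From now on $\mathcal E$ is a Hilbert space. Assumption 1 holds for $\langle\theta,\cdot\rangle$ with $\|\theta\|\le1$, and for $-\frac14\|\cdot-x\|^2$ with $x\in\mathcal B$. We write $P_\theta$ for the law of the transcript, including the random seed.

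**Two hypotheses.** Fix distinct $x,x'\in\mathcal X$ and consider $\pm\varepsilon\langle x-x',\cdot\rangle$. At any candidate, the two regrets sum to at least $\varepsilon\|x-x'\|^2$. The divergence between the two transcripts is $O(T\varepsilon^2)$. Pinsker's inequality gives $\tau\ge2$.

**Local packings.** Let $M(\eta)$ be the largest size of an $\eta$-separated subset of a class that lies within $2\eta$ of one point of the class. With covers centred in the class,

$$N(\eta)\le N(2\eta)\,M(\eta).\tag{8}$$

The next lemma uses the Gaussian mixture argument of Kakade and Ng (2004).

**Lemma 4** *Let $\theta$ be uniform on $M$ vectors of norm at most $r$. Suppose the observations are $f_0(h_t)+\langle\theta,\varphi(h_t)\rangle+\epsilon_t$, with $f_0$ and $\varphi$ known. If a sequential method identifies $\theta$ with probability at least $1/2$, then*

$$\tfrac12\log M-\log2\le\frac r\sigma\Big(\mathbb E\sum_{t\le T}\|\varphi(h_t)\|^2\Big)^{1/2}.$$

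*Proof.* Work in the span of the $M$ vectors. Let $\bar P$ be the mixture of $P_{\theta'}$ over $\theta'\sim\mathcal N(0,vI)$. Change the mixing measure to $\nu=\mathcal N(\theta,vI)$ and apply Jensen's inequality to the logarithm of the mixture density. This gives

$$\mathrm{KL}(P_\theta\|\bar P)\le\frac{\|\theta\|^2}{2v}+\int\mathrm{KL}(P_\theta\|P_{\theta'})\,d\nu(\theta')\le\frac{r^2}{2v}+\frac v{2\sigma^2}\,\mathbb E_\theta\sum_t\|\varphi(h_t)\|^2.$$

The average of the left side bounds the mutual information between $\theta$ and the transcript. Optimize over $v$ and apply Fano's inequality. ∎

### Proof of Proposition 1

Put $m=D(\varepsilon)$ and $\lambda=\varepsilon^2/m$. Choose a probability measure $\mu$ on $\mathcal X$ that maximizes $\log\det(I+S/\lambda)$, where $S=\int x\otimes x\,d\mu$. It exists by compactness. Let $G=(\lambda I+S)^{-1}$ and $d=\operatorname{tr}(GS)$.

Differentiating towards a point mass gives $\langle Gh,h\rangle\le d$ on $\mathcal X$. The $\mu$-average of the left side is $d$, so equality holds $\mu$-almost surely.

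At most $2d$ eigenvalues of $S$ exceed $\lambda$. Every candidate is within $\sqrt{2\lambda d}$ of the span of their eigenvectors. If $2d<m$, this contradicts the definition of $m$. Hence $d\ge m/2\ge16$.

Draw $x\sim\mu$ and set $f=\langle\theta,\cdot\rangle$ with $\theta=\varepsilon Gx/(2d)$. Then $\|\theta\|^2\le m/(4d)\le1$. Moreover $f(x)=\varepsilon/2$, and $|f|\le\varepsilon/2$ on $\mathcal X$. Since $GSG\preceq G$ and $GSG\preceq I/(4\lambda)$,

$$\mathbb Ef(h)^2\le\frac{\varepsilon^2}{2m}\quad(h\in\mathcal X),\qquad\mathbb Ef(h)^2\le\frac1{4m}\quad(h\in\mathcal B).$$

Let $v$ be the bound that applies to the permitted queries. Under the zero objective, $\hat h$ is independent of $x$, so $\mathbb Ef(\hat h)\le\varepsilon/8$. Also $\mathbb E\,\mathrm{KL}(P_0\|P_\theta)\le Tv/(2\sigma^2)$.

If $Tv\le\sigma^2/16$, the average total variation distance is at most $1/8$. Under the true objective we then have $\mathbb Ef(\hat h)\le\varepsilon/4$, so the regret is at least $\varepsilon/4$. This proves both budget bounds. It also gives $\tau_{\rm in}\ge2+\phi$ when $\phi>0$. The case $\phi=0$ follows from $\tau\ge2$. ∎

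### Proof of Theorem 1: Lower Bound

Suppose a non-adaptive design of size $T$ estimates every linear objective with expected uniform error at most $\varepsilon$. The operator $S=\mathbb E\sum_th_t\otimes h_t$ has trace at most $T$, and

$$\mathrm{KL}(P_\theta\|P_0)=\langle S\theta,\theta\rangle/(2\sigma^2).$$

Let $\Pi$ be a spectral projection of $S$ on whose range $S\preceq\lambda I$. Fix $\eta\ge200\varepsilon$. Take $M\ge2$ points $\Pi x_i$ of $\Pi\mathcal X$ that are $\eta$-separated and lie within $2\eta$ of $\Pi x_0$. Put

$$\theta_i=100\,\varepsilon\eta^{-2}\,\Pi(x_i-x_0),\qquad\text{so that }\|\theta_i\|\le200\varepsilon/\eta\le1.$$

For $i\ne j$ we have $\langle\theta_i-\theta_j,x_i-x_j\rangle\ge100\varepsilon$. The two objectives thus differ by at least $50\varepsilon$ somewhere on $\mathcal X$. By Markov's inequality, the surrogate identifies $i$ with probability at least $24/25$. Fano's inequality gives $\log M\le C\lambda\varepsilon^2/\eta^2$. Iterating (8),

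$$\log N(\Pi\mathcal X,\eta)\le C\lambda\varepsilon^2/\eta^2\qquad(\eta\ge200\varepsilon).\tag{9}$$

Fix $x_*\in\mathcal X$. Choose a constant $\lambda_0>0$ so small that (9), at $\eta=200\varepsilon$, forces a covering number of one. The component of $\mathcal X-x_*$ in the spectral band $[0,\lambda_0]$ then has norm at most $400\varepsilon$.

Split the remaining spectrum into $O(\log T)$ bands $(\lambda/2,\lambda]$. Each has dimension at most $2T/\lambda$. In each band, take a minimal $200\varepsilon$-net of the projection of $\mathcal X-x_*$ and add $0$. By (9) and Dudley's bound, its width is at most $C\varepsilon\sqrt\lambda\log(1/\varepsilon)$. Lemma 1, with $\{x_*\}$ as one more block, gives

$$\Gamma(C\varepsilon\log T)\le C(1+\varepsilon\sqrt T)\,(\log T)^2\log(1/\varepsilon).$$

Take $T=\lceil\varepsilon^{-\tau'}\rceil$ for any finite $\tau'>\tau_{\rm batch}\ge2$. It follows that $\beta\le\tau'/2-1$. ∎

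### Proof of Theorem 2

**Lower bounds.** We have already shown $\tau\ge2$, and Proposition 1 gives $\tau\ge\phi$. Suppose $a>0$ and fix $0<a'<a$. By (8), there are arbitrarily small $\eta$ with $\log M(\eta)\ge\eta^{-a'}$.

Let $x=x_0+v$ be uniform on such a packing, where $\|v\|\le2\eta$. Take $f(h)=-\frac14\|h-x\|^2$. This has the form of Lemma 4, with

$$\theta=\Big(\frac v2,\ -\frac{\|v\|^2}{4\eta}\Big),\qquad\varphi(h)=(h-x_0,\ \eta).$$

Here $\|\theta\|^2\le2\eta^2$ and $\|\varphi\|^2\le5$. Expected regret at most $\eta^2/32$ implies $\|\hat h-x\|<\eta/2$ with probability at least $1/2$, and this identifies $x$. Lemma 4 gives $T(\eta^2/32)\ge c\,\eta^{-2-2a'}$. Hence $\tau\ge1+a$.

**General upper bound.** Assume $\phi<\infty$ and fix $\phi'>\phi$. Let $P_j$ project onto a subspace of dimension at most $C2^{j\phi'}$ that is within $2^{-j}$ of every candidate, with $P_0=0$. Consider the blocks

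$$\mathcal Y_j=(P_j-P_{j-1})\mathcal X,\qquad1\le j\le\lceil\log_2(1/\varepsilon)\rceil.\tag{10}$$

Block $j$ has radius at most $3\cdot2^{-j}$ and dimension $m_j\le C2^{j\phi'}$. Thus $\sqrt{m_j}\,w(\mathcal Y_j)\le C2^{j(\phi'-1)}$. Lemma 1 gives $\beta\le(\phi-1)_+$, and Theorem 1 gives $\tau\le\max\{2,2\phi\}$.

**Convex classes.** If $a>1$, then $\tau\ge1+a>2$. Suppose $a\le1$. The symmetric convex hull

$$\mathcal K=\{tx-(1-t)x':\ x,x'\in\mathcal X,\ 0\le t\le1\}$$

also has entropy exponent at most $1$, as is seen by discretizing $x$, $x'$ and $t$. For $0<\delta<1/4$ we therefore have $e_k\le Ck^{-1+\delta}$.

Apply (3) with $m=2^j$ for $j\ge1$, and replace each subspace by its sum with the preceding ones. We obtain nested subspaces $V_j$ with $\dim V_j\le2^{j+1}$ and

$$w(P_{V_j^\perp}\mathcal X)\le Cj\,2^{-j(1/2-\delta)}.$$

By (1), every candidate is within $\varepsilon$ of $V_J$ for $J=\lceil5\log_2(1/\varepsilon)\rceil$ and small $\varepsilon$. In Lemma 1, use the projections of $\mathcal X$ onto $V_1$ and onto the spaces $V_{j+1}\ominus V_j$ for $j<J$. The first contributes a constant, and the others contribute at most $Cj2^{\delta j}$ each. Hence $\Gamma(2\varepsilon)\le CJ^32^{\delta J}$ and $\beta\le5\delta$. So $\beta=0$ and $\tau=2$. ∎

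### Proof of Theorem 3

**Part (i).** The lower bound is in Theorem 2. For the upper bound, assume $\phi<\infty$. Let $\mathcal S_\varepsilon\subseteq\mathcal S$ be an $\varepsilon$-net with $\log|\mathcal S_\varepsilon|\le\varepsilon^{-o(1)}$. Every candidate is within $\varepsilon$ of $\operatorname{conv}\mathcal S_\varepsilon$.

Use this convex hull in place of $\mathcal X$ in (10). The blocks now have width at most $3\cdot2^{-j}\sqrt{2\log(2|\mathcal S_\varepsilon|)}$. Lemma 1 gives $\beta\le(\phi/2-1)_+$, and Theorem 1 applies.

**Part (ii), upper bound.** For $q\ge2$ the body lies in $\mathcal X_{s,2}$, so assume $q\le2$. Then $s-\kappa=1/q-1/2$, and the level of dimension $m=2^j$ has $\ell_q$-radius at most $m^{-\kappa}$.

Discard the levels with $m>\varepsilon^{-1/\kappa}$, at total error $O(\varepsilon)$. In each remaining level keep the $k$ largest coordinates, with $k$ chosen below. The retained vector has $\ell_1$-norm at most $m^{-\kappa}k^{1-1/q}$. Its block therefore contributes to Lemma 1 at most $\sqrt{2\log(2m)}$ times

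$$\sqrt{mk}\;m^{-\kappa}k^{-(s-\kappa)}.\tag{11}$$

If $m\le\varepsilon^{-1/s}$, take $k=m$. Then (11) equals $m^{1-s}\le\max\{1,\varepsilon^{1-1/s}\}$.

Otherwise $q<2$, and we take $k=\lceil(m^\kappa\varepsilon)^{-1/(s-\kappa)}\rceil\le m$. The dropped coordinates have Euclidean norm at most $m^{-\kappa}k^{-(s-\kappa)}\le\varepsilon$, and (11) is at most $\varepsilon\sqrt{mk}$. Up to a factor of two, $mk$ is a power function of $m$. Its values at the ends of the range $\varepsilon^{-1/s}\le m\le\varepsilon^{-1/\kappa}$ give

$$mk\le2\max\{\varepsilon^{-2/s},\ \varepsilon^{-1/\kappa}\}.$$

There are $O(\log(1/\varepsilon))$ levels. Lemma 1 yields $2+2\beta\le\max\{2,2/s,1/\kappa\}$.

**Part (ii), lower bounds.** The level of dimension $m$ contains $m$ orthogonal candidates of norm $c_0m^{-\kappa}$. They are multiples of coordinate vectors if $q\le2$, and of Hadamard rows if $q\ge2$. A subspace within $c_0m^{-\kappa}/2$ of all of them has dimension at least $3m/4$. Thus $\phi\ge1/\kappa$, which gives $\tau\ge1/\kappa$ and $\tau_{\rm in}\ge2+1/\kappa$.

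If $q=1$, then $2/s\le\max\{2,1/\kappa\}$ and we are done. Let $q>1$. Choose at least $e^{m/8}$ sign vectors $\omega\in\{\pm1\}^m$ with pairwise Hamming distance at least $m/4$. For a uniform choice of $\omega$, put $f(h)=\langle\omega,h_j\rangle/\sqrt m$. Its maximum on the body is $c_0m^{-s}$.

If the signs of $\hat h_j$ differ from $\omega$ in at least $m/8$ places, Hölder's inequality gives

$$f(\hat h)\le(7/8)^{1-1/q}\,c_0m^{-s}.$$

Expected regret at most $cm^{-s}$ therefore identifies $\omega$ with probability at least $1/2$. Lemma 4 with $\varphi(h)=h_j$ gives $T\ge cm^2$, so $\tau\ge2/s$. If $q\ge2$ and the queries lie in the body, then $\|\varphi\|\le m^{-s}$. The same lemma gives $T\ge cm^{2+2s}$, so $\tau_{\rm in}\ge2+2/s$. ∎

### Proof of Corollary 1

For the upper bound, spend $\lceil T^{2/3}\rceil$ rounds finding a candidate with expected regret $T^{-1/3+o(1)}$, and then repeat it. Each exploration round costs at most $2$.

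For the lower bound, use the quadratic objectives from the proof of Theorem 2, with any $0<a'<1$. Suppose $\mathbb ER_T\le T\eta^2/32$. Then a uniformly chosen query identifies $x$ with probability at least $1/2$. Moreover,

$$\mathbb E\sum_t\|\varphi(h_t)\|^2\le2\,\mathbb E\sum_t\|h_t-x\|^2+9T\eta^2\le10T\eta^2.$$

Lemma 4 gives $\frac12\eta^{-a'}-\log2\le\eta^2\sqrt{20T}/\sigma$. This fails for $T=\lfloor c\,\eta^{-4-2a'}\rfloor$ when $c$ and $\eta$ are small. Along these budgets, every method has worst-case expected regret at least $cT^{(1+a')/(2+a')}$. Let $a'\uparrow1$. ∎
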